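\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\fs}{f_{\cS}}
\newcommand{\ft}{f_{\cT}}
\newcommand{\hs}{\widehat f_{\cS}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hol}{\text{\upshape H\"ol}}
\newcommand{\App}{\mathrm{Approx}}
\newcommand{\Reg}{\mathfrak R}
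\newcommand{\aff}{\cG_{\mathrm{aff}}}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}

\title[Sharp oracle inequalities for tessellation transfer]{Sharp oracle inequalities for tessellation transfer: the minimax price of estimating the source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tessellation transfer predicts a target response by transforming an estimated source regression function cell by cell. We determine how closely a procedure can approach the best cellwise affine transformation, with bounded coefficients, of the \emph{true} source when the target is an arbitrary bounded function. Take $n$ source and $m\le n$ target observations on $[0,1]^d$, a $\beta$-H\"older source, design densities bounded above and below, and a fixed finite family of tessellations. The minimax regret has order $1/m+\min\{n^{-\beta/(\beta+d)},r\}$, where
\[
r=n^{-\frac{4\beta-d}{4\beta+2d}}\,m^{-\frac{d}{4\beta+2d}}\quad(d<4\beta),
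\qquad
r=m^{-\frac{\beta}{d-\beta}}\quad(d>4\beta).
\]
The usual source term $n^{-2\beta/(2\beta+d)}$ is therefore unattainable in general with leading constant one. For $d>4\beta$, source data do not improve the rate until $n$ exceeds $m^{(d+\beta)/(d-\beta)}$. For $\beta\le1$ and $d\ne4\beta$, passing to $\gamma$-H\"older transfer maps adds only the univariate rate $m^{-2\gamma/(2\gamma+1)}$ if $\gamma>5/4$. An example shows that $5/4$ cannot be lowered.
\end{abstract}

\maketitle

\section{Introduction}

A model of how two learning tasks are related is seldom exact. It is nevertheless useful if it explains part of the variation in the target response. A natural requirement on a transfer method is then that it should explain nearly as much as the best member of the model. Guarantees of this kind are \emph{sharp oracle inequalities}: the error of the best member appears with leading constant one. The constant matters, since a bound with constant two does not ensure any gain when the model explains less than half of the signal.

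Halconruy, Bobbia and Lejamtel \cite{HBL} proposed a transfer model in which the covariate space is cut into cells and, on each cell, the target regression function $\ft$ is a simple transformation of the source regression function $\fs$. Their procedure $(\mathrm{TL})^2$ estimates $\fs$ from $n$ source observations. It then uses $m$ target observations to fit an affine map on each cell and to select the tessellation. For a $\beta$-H\"older source on $[0,1]^d$, their risk bounds contain a constant multiple of the approximation error and, up to logarithms, the source term $n^{-2\beta/(2\beta+d)}$. Their selection inequalities do have leading constant one, but the comparison there is with fitted candidates, which already contain the estimated source. They ask for phase transitions in terms of the two sample sizes and of the structure of the transfer maps.

\medskip\noindent
This work determines how far the leading constant and the source term can be improved together. We assume design densities bounded above and below and $n\ge m$, and we only require the target to be bounded.

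For \textbf{cellwise affine transfer} with bounded coefficients, we find the optimal source term for every leading constant $1+\eta\in[1,2]$ (Theorems~\ref{thm:up} and~\ref{thm:low}). It is exact up to constants when $d\ne4\beta$, and up to a factor $\log^2n$ when $d=4\beta$. At $\eta=0$ there are three phases. Put $n^\star=m^{(d+\beta)/(d-\beta)}$, with $n^\star=\infty$ if $d\le\beta$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Regime & Optimal source term & Depends on\\
\midrule
$n\ge n^\star$ & $n^{-\beta/(\beta+d)}$ & the source sample only\\
$n\le n^\star$, $d<4\beta$ & $n^{-2\beta/(2\beta+d)}(n/m)^{d/(4\beta+2d)}$ & both samples\\
$n\le n^\star$, $d>4\beta$ & $m^{-\beta/(d-\beta)}$ & the target sample only\\
\bottomrule
\end{tabular}
\end{center}
In the last phase the source sample may be polynomially larger than the target sample, and yet discarding it leaves the rate unchanged.

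Our procedure undersmooths the source. It then uses the target sample to make small corrections at scales that neither sample resolves. Estimating the source well is the wrong first step: for a fixed family of tessellations with regular cell boundaries, cellwise affine transfer from \emph{any} rate-optimal source estimator has worst-case regret at least of order $n^{-\beta/(2\beta+d)}$ (Proposition~\ref{prop:plug}).

For \textbf{H\"older transfer maps} of smoothness $\gamma>1$, as in the compositional model of \cite{HBL}, we treat sources with $\beta\le1$. If $\gamma>5/4$ and $d\ne4\beta$, nonlinearity adds only the univariate regression rate. For every $\gamma\in(1,5/4)$ there are sample sizes at which this fails by a power of $n$, already for a Lipschitz source in dimension three (Theorem~\ref{thm:nonlin}).

\subsection{Related work}\leavevmode

\medskip\noindent\textit{\underline{Transfer through a transformation.}}
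Transformations between source and target regression functions are used by Du et al.\ \cite{Du} and by Reeve, Cannings and Samworth \cite{RCS}. Cai and Pu \cite{CP} obtain minimax rates when the two functions differ approximately by a polynomial. These works bound the risk over classes of related pairs, whereas we bound the regret for arbitrary targets. Xiang, Zhou and Yang \cite{XZY} study when two samples together beat both single-sample rates. In their setting the gain comes from the interaction of a known link with the designs. The gain found here is present with uniform designs and comes from misspecification.

\medskip\noindent\textit{\underline{Estimated covariates.}}
Regression on a generated covariate is analyzed in \cite{MRS} and, more recently, in \cite{BHW,WBK}. Foster and Syrgkanis \cite{FS} show that a nuisance error enters the excess risk at second order under an orthogonality condition. That condition fails here. Undersmoothing is a classical remedy for plug-in bias \cite{GM}, and Proposition~\ref{prop:plug} is close in spirit to the bias--variance lower bounds of \cite{DS}.

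\medskip\noindent\textit{\underline{Minimax regret.}}
The closest work is that of Rakhlin, Sridharan and Tsybakov \cite{RST}, which concerns a single sample. For classes with entropy $\epsilon^{-p}$ they bound the regret by $m^{-2/(2+p)}$ if $p<2$ and by $m^{-1/p}$ if $p>2$. They also construct classes with regret at least of order $m^{-1/(p-1)}$. With $p=d/\beta$, this last exponent is the one in our third phase. To our knowledge the two-sample rates and the threshold $5/4$ are new.

Several of our tools are standard. We use averaged stochastic gradients \cite{LSB} and mirror averaging \cite{JRT}. The correction is one damped step of $L^2$ boosting \cite{BY}, and its use to control correlations with the residual recalls multiaccuracy \cite{KGZ}. The example below $5/4$ uses moment matching, an idea from \cite{LNS}.

\subsection{Organization of the paper}
Section~\ref{sec:set} defines the regret and the procedure. Section~\ref{sec:res} states the results, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} lists what remains open. All proofs are in the appendices.

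\section{Problem formulation and algorithm}\label{sec:set}

\subsection{Statistical setting}
We observe two independent i.i.d.\ samples with covariates in $[0,1]^d$,
\[
Y_i=\fs(X_i)+\varepsilon_i\quad(i\in\cS),\qquad
Y_i=\ft(X_i)+\varepsilon_i\quad(i\in\cT),
\]
of sizes $|\cS|=n$ and $|\cT|=m$, where $3\le m\le n$. The covariates have densities $p_{\cS}$ and $p_{\cT}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(dx)$, and add the subscript $\cT$ for those of $L^2(p_{\cT}\,dx)$.

A tessellation $H=(\cA_{H,\ell})_{\ell\le L_H}$ is a finite measurable partition of $[0,1]^d$. Given a finite family $\cH$ of tessellations and a class $\cG$ of transfer maps, the oracle error is
\[
\App(\cG)=\min_{H\in\cH}\ \inf_{g_1,\dots,g_{L_H}\in\cG}
\Big\|\ft-\sum_{\ell}(g_\ell\circ\fs)\one_{\cA_{H,\ell}}\Big\|_{\cT}^2 .
\]
For $\eta\in[0,1]$, the smallest remainder in an oracle inequality with leading constant $1+\eta$ is
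\[
\Reg_\eta(\cG)=\inf_{\wh f}\ \sup\Big\{\E\|\wh f-\ft\|_{\cT}^2-(1+\eta)\App(\cG)\Big\}.
\]
The infimum is over all estimators based on the two samples. The supremum is over all distributions satisfying Assumptions~\ref{a:des}--\ref{a:noise} below. We call $\Reg_0$ the \emph{minimax regret}. Our main class is
\[
\aff=\{y\mapsto ay+b:\ |a|\le1,\ |b|\le1\}.
\]
The source term will be
\begin{equation}\label{eq:psi}
\psi_\eta=\sup_{0<h\le1}\mu(h),\qquad
\mu(h)=\min\bigg\{\frac1{nh^d},\ \frac{h^{2\beta}}{\eta+h^\beta},\ \Big(\frac{h^{4\beta-d}}m\Big)^{1/3}\bigg\}.
\end{equation}

\begin{rem}[The three costs]
At spatial scale $h$ the source has details of amplitude $h^\beta$. Under misspecification these details may be correlated with the residual of the oracle, which then profits from them at first order. A procedure has three options. It can estimate the details without bias from the source sample, it can ignore them, or it can collect an equal profit by fitting the target residual at that scale with strong shrinkage. The three terms in $\mu(h)$ are the respective costs.
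\end{rem}

\subsection{Algorithm}
Let $\cP_j$ be the space of functions that are polynomials of degree at most $\lceil\beta\rceil-1$ on each dyadic cube of side $2^{-j}$. Let $V_{H,j}$ be the span of the functions $u\one_{\cA_{H,\ell}}$ with $u\in\cP_j$, and let $K_{H,j}$ be the kernel of the $L^2(dx)$ projection onto $V_{H,j}$. Define
\begin{equation}\label{eq:J}
J=\min\{j\ge0:2^{jd}>n\psi_\eta\},\qquad
J'=\min\Big\{j\ge J:\frac{2^{-2j\beta}}{\eta+2^{-j\beta}}\le\psi_\eta\Big\}.
\end{equation}
Take disjoint subsets $\cT_1,\cT_2,\cT_3$ of $\cT$, each of size $m'=\lfloor m/3\rfloor$.

\medskip\noindent\textbf{Step 1: Undersmoothed source estimator.}
Compute the truncated least-squares estimator $\hs\in\cP_J$ of Lemma~\ref{lem:source}.

\smallskip\noindent\textbf{Step 2: Transfer on each tessellation.}
For $H\in\cH$, fit a cellwise affine function $\wt f_H$ of $\hs$ on $\cT_1$, with coefficients in $[-1,1]$, by the method of Lemma~\ref{lem:sgd}.

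\smallskip\noindent\textbf{Step 3: Residual correction.}
With the weights $\lambda_j$ of \eqref{eq:lambda}, form
\[
\wt f_H+\sum_{J\le j<J'}\frac{\lambda_j}{m'}\sum_{i\in\cT_2}\big(Y_i-\wt f_H(X_i)\big)K_{H,j}(X_i,\cdot)
\]
and clip it to $[-1,1]$.

\smallskip\noindent\textbf{Step 4: Aggregation.}
Combine these $|\cH|$ functions on $\cT_3$ as in Lemma~\ref{lem:agg}.

\section{Regret bounds}\label{sec:res}

\subsection{Assumptions}
For $s>0$ and $q=\lceil s\rceil-1$, let $\Hol(s)$ be the set of functions whose partial derivatives of orders $0,\dots,q$ are bounded by one, those of order $q$ being $(s-q)$-H\"older with constant one. Fix $\kappa\ge1$, $\sigma\ge2$ and $c_\Delta\ge1$.

\begin{ass}[Design]\label{a:des}
Both $p_{\cS}$ and $p_{\cT}$ take values in $[1/\kappa,\kappa]$.
\end{ass}

\begin{ass}[Regression functions]\label{a:reg}
We have $\fs\in\Hol(\beta)$, and $\ft$ is measurable with $|\ft|\le1$.
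\end{ass}

\begin{ass}[Noise]\label{a:noise}
We have $\E[\varepsilon_i\mid X_i]=0$ and $\E[e^{|\varepsilon_i|/\sigma}\mid X_i]\le2$.
\end{ass}

\begin{ass}[Quasi-uniform mesh]\label{a:mesh}
The cells of each $H\in\cH$ have diameter at most $c_\Delta L_H^{-1/d}$, and $L:=\max_{H\in\cH}L_H\le m$.
\end{ass}

Standard Gaussian noise satisfies Assumption~\ref{a:noise}. The diameter bound is the mesh condition of \cite{HBL}, and every fixed finite family satisfies it for some $c_\Delta$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\beta,d,\kappa,\sigma,c_\Delta$. The procedures may depend on these parameters.

\subsection{Nonasymptotic upper bounds}

\begin{thm}[Oracle inequality]\label{thm:up}
Under Assumptions~\ref{a:des}--\ref{a:mesh}, if $d\ne4\beta$ and $\eta\in[0,1]$, the estimator of Section~\ref{sec:set} satisfies
\begin{equation}\label{eq:up}
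\E\|\wh f-\ft\|_{\cT}^2\le(1+\eta)\App(\aff)+C\Big(\psi_\eta+\frac{L+\log|\cH|}{m}\Big).
\end{equation}
There is also an estimator that uses no source data and satisfies \eqref{eq:up} with $\psi_\eta$ evaluated at $n=m$. If $d=4\beta$, both statements hold with $\psi_\eta\log^2n$ in place of $\psi_\eta$.
\end{thm}

Since $\psi_1\asymp n^{-2\beta/(2\beta+d)}$, the case $\eta=1$ gives the source term of \cite{HBL}.

\subsection{Minimax lower bound}

\begin{thm}[Lower bound]\label{thm:low}
Under Assumption~\ref{a:mesh}, for all $\beta>0$, $d\ge1$ and $\eta\in[0,1]$,
\[
\Reg_\eta(\aff)\ge c\Big(\psi_\eta+\frac Lm\Big).
\]
If the target is restricted to $\Hol(\alpha)$ with $0<\alpha\le\beta$, the corresponding remainder is still at least $c_\alpha\sup_{0<h\le1}\min\{\mu(h),h^{\alpha+\beta}\}$, where $c_\alpha>0$ also depends on $\alpha$. Both bounds hold with uniform designs and standard Gaussian noise.
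\end{thm}

\begin{cor}[Minimax rate]\label{cor:rate}
Suppose that Assumption~\ref{a:mesh} holds, that $d\ne4\beta$ and that $\log|\cH|\lesssim L+m\psi_\eta$. Then $\Reg_\eta(\aff)\asymp\psi_\eta+L/m$. Moreover,
\begin{equation}\label{eq:psi0}
\psi_0=\begin{cases}
\min\Big\{n^{-\frac\beta{\beta+d}},\ n^{-\frac{4\beta-d}{4\beta+2d}}m^{-\frac d{4\beta+2d}}\Big\},&d<4\beta,\\[6pt]
\min\Big\{n^{-\frac\beta{\beta+d}},\ m^{-\frac\beta{d-\beta}}\Big\},&d>4\beta,
\end{cases}
\end{equation}
and, for $d<4\beta$ and all $\eta\in[0,1]$,
\begin{equation}\label{eq:eta}
\psi_\eta\asymp n^{-\frac{2\beta}{2\beta+d}}\Big(\eta+\sqrt{m/n}+n^{-\frac\beta{\beta+d}}\Big)^{-\frac d{2\beta+d}}.
\end{equation}
\end{cor}

The next result applies to procedures with the architecture of $(\mathrm{TL})^2$. Its geometric hypothesis holds for every finite family whose cells have nowhere dense boundaries.

\begin{prop}[Rate-optimal first stages]\label{prop:plug}
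Suppose that some open cube $U$ lies in a single cell of each $H\in\cH$. Take uniform designs and standard Gaussian noise. Let $\hs$ be an estimator based on the source sample such that
\[
\sup_{\fs\in\Hol(\beta)}\E\|\hs-\fs\|^2\le Kn^{-\frac{2\beta}{2\beta+d}}.
\]
Let $\wh f$ be cellwise affine in $\hs$ on some $\wh H\in\cH$. The tessellation and the coefficients may be chosen in any way, even with knowledge of $\ft$, and the coefficients need not be bounded. Then, for $n\ge n_0$,
\[
\sup_{\fs\in\Hol(\beta),\ |\ft|\le1}\Big\{\E\|\wh f-\ft\|^2-\App(\aff)\Big\}\ge c\,n^{-\frac\beta{2\beta+d}},
\]
where $c>0$ and $n_0$ depend only on $\beta,d,K,U$.
\end{prop}

\subsection{Nonlinear transfer functions}
For $\gamma>1$, let $\cG_\gamma$ be the set of maps $g$ on $[-2,2]$ with $g/3\in\Hol(\gamma)$. It contains $\aff$.

\begin{thm}[The threshold $5/4$]\label{thm:nonlin}
Fix a finite family $\cH$ satisfying Assumption~\ref{a:mesh} and let $\beta\le1$. Constants may also depend on $\gamma$ and $\cH$.
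\begin{enumerate}
\item[(i)] If $\gamma>5/4$ and $d\ne4\beta$, then
\[
\Reg_0(\cG_\gamma)\asymp\psi_0+m^{-\frac{2\gamma}{2\gamma+1}}.
\]
\item[(ii)] If $1<\gamma<5/4$, $d=3\beta$ and $m=\lfloor n^{(3-\gamma)/5}\rfloor$, then for every $\epsilon>0$ and all large $n$,
\[
\Reg_0(\cG_\gamma)\ge n^{-\gamma/5-\epsilon}.
\]
For small $\epsilon$ this exceeds $\psi_0+m^{-2\gamma/(2\gamma+1)}$ by a positive power of $n$.
\end{enumerate}
\end{thm}

\section{Examples and applications}\label{sec:ex}
In this section $\cH$ is fixed and the transfer maps are affine.

\subsubsection*{How large must the source sample be?}
With leading constant two, the parametric remainder $1/m$ is reached once $n\gtrsim m^{1+d/(2\beta)}$. With leading constant one and $d\ne4\beta$, it is reached if and only if
\[
n\gtrsim m^{\frac{4\beta+d}{4\beta-d}}\quad(d\le2\beta),\qquad
n\gtrsim m^{1+d/\beta}\quad(d\ge2\beta).
\]

\subsubsection*{A Lipschitz source in the plane}
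Here $\psi_0=(nm)^{-1/4}$ for $m\le n\le m^3$. At $n=m^2$ the minimax regret has order $m^{-3/4}$, and Theorem~\ref{thm:low} shows that this remains true for $1/5$-H\"older targets. Without source data the rate is $m^{-1/2}$. The procedures of Proposition~\ref{prop:plug} do no better than $m^{-1/2}$, although they use all $m^2$ source observations.

\subsubsection*{A Lipschitz source in dimension seven}
Now $\psi_0=\min\{n^{-1/8},m^{-1/6}\}$. The rate $m^{-1/6}$ is attainable without source data, and it cannot be improved while $n\le m^{4/3}$.

\section{Conclusion and prospects}\label{sec:con}
Lowering the leading constant to one changes the exponent of the source term in tessellation transfer. The optimal term depends on both sample sizes, with transitions at $n=n^\star$ and at $d=4\beta$.

Several cases are not settled. A logarithmic gap remains at $d=4\beta$. We have not determined the rate for nonlinear maps when $\gamma\le5/4$ or $\beta>1$. For H\"older targets, our bounds match only when the extra term in Theorem~\ref{thm:low} is inactive. Finally, all bounds are in expectation, and the procedures use the smoothness parameters.

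\appendix

\section{Useful preliminary results}

Throughout the appendices,
\[
h_0=n^{-1/(2\beta+d)},\qquad \delta=h_0^\beta,\qquad \rms{u}=(\E\|u\|^2)^{1/2}.
\]
Let $f_j\in\cP_j$ be the piecewise Taylor polynomial of $\fs$ at the centers of the dyadic cubes. Then $\|\fs-f_j\|_\infty\lesssim2^{-j\beta}$. Fix a constant $M$ such that $\|f_j\|_\infty\le M-1$ for all $j$ and all $\fs\in\Hol(\beta)$. When $\beta\le1$ we take $M=2$.

Since $m\le n$ and $\eta\le1$, definition \eqref{eq:psi} gives
\begin{equation}\label{eq:basic}
\mu(h)\ge\tfrac12h^{2\beta}\ \ (h\le h_0),\qquad
\mu(h)\le\delta^2\ \ (h\ge h_0),\qquad
\tfrac12\delta^2\le\psi_\eta\le n^{-\frac\beta{\beta+d}}.
\end{equation}
The factors $\frac12$ can be omitted when $\eta=0$.

\subsection{Three standard lemmas}

\begin{lem}[Source estimator]\label{lem:source}
Let $h=2^{-j}$ and $s^2=1/(nh^d)\lesssim1$. There is an estimator $\hs\in\cP_j$, bounded by $M$, such that for all $x$,
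\[
|\E\hs(x)-\fs(x)|\lesssim h^\beta+s^2,\qquad
\E|\hs(x)-\fs(x)|^4\lesssim(h^\beta+s)^4 .
\]
\end{lem}

\begin{proof}
Fix a cube $Q$ with center $x_Q$. Let $z(x)$ be the vector of monomials of degree at most $\lceil\beta\rceil-1$ in $(x-x_Q)/h$, multiplied by $\one_Q(x)$. Put $\Gamma=s^2\sum_{i\in\cS}z(X_i)z(X_i)^\top$. Assumption~\ref{a:des} gives $\E\Gamma\succeq2c_0I$ for a constant $c_0>0$. By Rosenthal's inequality the centered entries of $\Gamma$ have fourth moments $O(s^4)$. Hence the event $E=\{\Gamma\succeq c_0I\}$ satisfies $\P(E^c)\lesssim s^4$.

On $E$, let $\check f$ be the least-squares polynomial on $Q$. Set $\hs=\check f$ on $Q$ if $E$ holds and $\sup_Q|\check f|\le M$, and $\hs=0$ on $Q$ otherwise. On $E$,
\[
(\check f-f_j)(x)=z(x)^\top\Gamma^{-1}s^2\sum_{i\in\cS}z(X_i)\big\{(\fs-f_j)(X_i)+\varepsilon_i\big\}.
\]
The noise is centered given the design, so $|\E[\one_E(\check f-f_j)(x)]|\lesssim h^\beta$. Rosenthal's inequality also shows that $Z=\one_E\sup_Q|\check f-f_j|$ satisfies $\E Z^4\lesssim(h^\beta+s)^4$. Finally,
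\[
\big|\hs-f_j-\one_E(\check f-f_j)\big|\le M\one_{E^c}+(M+Z)\one_{\{Z>1\}}\quad\text{on }Q.
\]
The right side has mean $O(s^4+\E Z^2)$ and fourth moment $O(s^4+\E Z^4)$. Both claims follow.
\end{proof}

\begin{lem}[Convex fit]\label{lem:sgd}
Let $\cC$ be a compact convex subset of a space of dimension at most $N_0$, and suppose that its elements are bounded by a constant. From $\cT_1$ one can compute $\wt f\in\cC$ such that, for all $\phi_0\in\cC$,
\begin{equation}\label{eq:pyth}
\|\ft-\wt f\|_{\cT}^2+\tfrac12\|\wt f-\phi_0\|_{\cT}^2\le\|\ft-\phi_0\|_{\cT}^2+Z,
\end{equation}
where $Z\ge0$ and $\E Z\lesssim N_0/m$.
\end{lem}

\begin{proof}
We follow \cite{LSB}. Give the space the Lebesgue inner product and let $K$ be its projection kernel. The function $F(\phi)=\|\phi-\ft\|_{\cT}^2$ is $(2/\kappa)$-strongly convex. The vector $2(\phi(X)-Y)K(X,\cdot)$ is an unbiased estimate of its gradient. On $\cC$ its second moment is $O(N_0)$, because $\int K(x,x)\,dx\le N_0$.

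Run projected stochastic gradient descent from any $\phi_1\in\cC$ with steps $\kappa/(t+1)$. Let $\phi^\star$ minimize $F$ on $\cC$ and put $d_t=\E\|\phi_t-\phi^\star\|^2$. Expanding one step and using strong convexity gives
\[
\E F(\phi_t)-F(\phi^\star)\le\frac{t-1}{2\kappa}d_t-\frac{t+1}{2\kappa}d_{t+1}+\frac{CN_0}{t+1}.
\]
Multiply by $t$ and sum over $t\le m'$. The average $\wt f$ of the iterates with weights proportional to $t$ then satisfies $\E F(\wt f)-F(\phi^\star)\lesssim N_0/m$. Moreover,
\[
F(\phi^\star)\le F\big(\tfrac12(\wt f+\phi_0)\big)=\tfrac12F(\wt f)+\tfrac12F(\phi_0)-\tfrac14\|\wt f-\phi_0\|_{\cT}^2.
\]
This is \eqref{eq:pyth} with $Z=2\{F(\wt f)-F(\phi^\star)\}$.
\end{proof}

\begin{lem}[Aggregation]\label{lem:agg}
Let $(\phi_H)_{H\in\cH}$ be fixed functions bounded by one. From $\cT_3$ one can compute $\wh f$ with
\[
\E\|\wh f-\ft\|_{\cT}^2\le\min_{H}\|\phi_H-\ft\|_{\cT}^2+\frac{C\log|\cH|}m.
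\]
\end{lem}

\begin{proof}
We follow \cite{JRT}. Number the observations $1,\dots,m'$ and put $\ell_i(\phi)=(Y_i-\phi(X_i))^2$. Let $w_i(H)=\exp\{-t\sum_{k<i}\ell_k(\phi_H)\}$, $S_i=\sum_Hw_i(H)$ and $\bar\phi_i=\sum_Hw_i(H)\phi_H/S_i$. Write $u=(\phi_H-\bar\phi_i)(X_i)$, $W=Y_i-\bar\phi_i(X_i)$ and
\[
z=t\{\ell_i(\bar\phi_i)-\ell_i(\phi_H)\}=t(2uW-u^2).
\]
Condition on $X_i$ and on the past. For a small constant $t>0$, Assumption~\ref{a:noise} gives $\E[z^2e^{|z|}]\le Ct^2u^2\le tu^2$, and hence $\E e^z\le1+2tu\,\E W$. The weighted mean of $u$ over $H$ is zero. By Jensen's inequality,
\[
\E\big[t\ell_i(\bar\phi_i)+\log(S_{i+1}/S_i)\big]\le0.
\]
Sum over $i$, and use $S_1=|\cH|$ and $S_{m'+1}\ge w_{m'+1}(H)$. By convexity, the average $\wh f$ of the $\bar\phi_i$ has the stated property.
\end{proof}

\subsection{The residual correction}
The following proposition is the main step in both upper bounds. A component of amplitude $A$ in a known space of dimension $N$ costs only $A^2+(A^4N/m)^{1/3}$, even if $N\gg m$.

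\begin{prop}\label{prop:corr}
Let $\cC$ be as in Lemma~\ref{lem:sgd}, and let $(V_j)$ be finitely many subspaces of $L^2(dx)$ with $\dim V_j\le N_j$. These sets may depend on the source sample. Fix numbers $A_j>0$ and put
\begin{equation}\label{eq:lambda}
c_j=A_j+\Big(\frac{A_j^4N_j}m\Big)^{1/6},\qquad
\Theta=\sum_jc_j,\qquad
\lambda_j=\frac{A_j^2}{\kappa c_j\Theta}.
\end{equation}
There is an estimator $\wh f$, bounded by one and based on $\cS,\cT_1,\cT_2$, with the following property. Let $\phi$ be a nonrandom function with a decomposition
\[
\phi=\phi_0+\sum_ju_j+v+\xi
\]
whose terms depend only on the source sample and satisfy
\[
\phi_0\in\cC,\qquad u_j\in V_j,\qquad \rms{u_j}\lesssim A_j,\qquad \E\xi(x)=0\ \text{for all }x.
\]
Then, with $\Delta=\|\ft-\phi\|_{\cT}$,
\[
\E\|\wh f-\ft\|_{\cT}^2\le\Delta^2+C\Big(\Delta\rms v+\rms v^2+\rms\xi^2+\Theta^2+\frac{N_0}m\Big).
\]
\end{prop}

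\begin{proof}
We have $A_j\le c_j$ and $A_j^2\sqrt{N_j/m}\le c_j^3$. Therefore
\begin{equation}\label{eq:weights}
\sum_j\lambda_j\le\frac1\kappa,\qquad
\sum_j\lambda_j\sqrt{N_j/m}\le\frac\Theta\kappa,\qquad
\sum_j\frac{A_j^2}{\lambda_j}=\kappa\Theta^2.
\end{equation}
Let $\wt f$ be given by Lemma~\ref{lem:sgd} and put $r=\ft-\wt f$. Let $K_j$ be the Lebesgue projection kernel of $V_j$ and define
\[
\wh r_j=\frac1{m'}\sum_{i\in\cT_2}\big(Y_i-\wt f(X_i)\big)K_j(X_i,\cdot).
\]
The estimator $\wh f$ is $\wt f+\sum_j\lambda_j\wh r_j$ clipped to $[-1,1]$. Clipping does not increase the error.

\smallskip\noindent\underline{\textit{Step 1: Gain from the correction.}}
Write $\E_2$ for expectation over $\cT_2$. The mean $r_j=\E_2\wh r_j$ is the Lebesgue projection of $rp_{\cT}$ onto $V_j$. Thus
\begin{equation}\label{eq:proj}
\langle r,u\rangle_{\cT}=\langle r_j,u\rangle\qquad\text{for all }u\in V_j.
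\end{equation}
Since $\wt f$ is bounded, $\E_2\|\wh r_j-r_j\|^2\lesssim m^{-1}\int K_j(x,x)\,dx\le N_j/m$. By the Cauchy--Schwarz inequality and \eqref{eq:weights},
\[
\Big\|\sum_j\lambda_jr_j\Big\|_{\cT}^2\le\kappa\Big(\sum_j\lambda_j\Big)\sum_j\lambda_j\|r_j\|^2\le\sum_j\lambda_j\|r_j\|^2.
\]
Expand the square, apply \eqref{eq:proj} with $u=r_j$, and bound the variance by Minkowski's inequality and \eqref{eq:weights}. This gives
\[
\E_2\|\wh f-\ft\|_{\cT}^2\le\|r\|_{\cT}^2-\sum_j\lambda_j\|r_j\|^2+C\Theta^2.
\]
Identity \eqref{eq:proj} also yields $2\langle r,u_j\rangle_{\cT}\le\lambda_j\|r_j\|^2+\|u_j\|^2/\lambda_j$. With $u=\sum_ju_j$ we obtain
\begin{equation}\label{eq:gain}
\E_2\|\wh f-\ft\|_{\cT}^2\le\|r\|_{\cT}^2-2\langle r,u\rangle_{\cT}+\sum_j\frac{\|u_j\|^2}{\lambda_j}+C\Theta^2.
\end{equation}

\smallskip\noindent\underline{\textit{Step 2: Comparison with $\phi$.}}
Write $r=(\ft-\phi_0)-(\wt f-\phi_0)$ and use
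\[
2\langle\wt f-\phi_0,u\rangle_{\cT}\le\tfrac12\|\wt f-\phi_0\|_{\cT}^2+2\|u\|_{\cT}^2.
\]
Together with \eqref{eq:pyth}, this shows that
\[
\|r\|_{\cT}^2-2\langle r,u\rangle_{\cT}\le\|\ft-\phi_0-u\|_{\cT}^2+\|u\|_{\cT}^2+Z.
\]
Now $\ft-\phi_0-u=(\ft-\phi)+v+\xi$. The function $\ft-\phi$ is nonrandom, so $\E\langle\ft-\phi,\xi\rangle_{\cT}=0$. Also $\rms u\lesssim\Theta$. Take expectations in \eqref{eq:gain} and use the last identity in \eqref{eq:weights}.
\end{proof}

\section{Proof of Theorem \ref{thm:up}: upper bounds}\label{app:up}

Write $\psi=\psi_\eta$. By \eqref{eq:J} and \eqref{eq:basic},
\begin{equation}\label{eq:levels}
2^{Jd}\asymp n\psi,\qquad \psi\lesssim2^{-J\beta}\lesssim\sqrt\psi.
\end{equation}
For $J\le j<J'$, the first two terms of $\mu(2^{-j})$ exceed $\psi$. The third one is therefore at most $\psi$, that is,
\begin{equation}\label{eq:third}
2^{j(d-4\beta)}/m\le\psi^3\qquad(J\le j<J').
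\end{equation}

\noindent\underline{\textbf{Step 1: Decomposition of the source.}}
Put $\bar f=\E\hs$, which belongs to $\cP_J$. Lemma~\ref{lem:source} and \eqref{eq:levels} give $\|\fs-\bar f\|_\infty\lesssim2^{-J\beta}$ and $\rms{\hs-\bar f}^2\lesssim\psi$. Set $e_J=f_J-\bar f$, and $e_j=f_j-f_{j-1}$ for $j>J$. Then
\begin{equation}\label{eq:dec}
\fs-\hs=(\bar f-\hs)+\sum_{J\le j<J'}e_j+e,
\end{equation}
where $e_j\in\cP_j$, $\|e_j\|_\infty\lesssim2^{-j\beta}$ and $\|e\|_\infty\lesssim2^{-J'\beta}$. If $J'=J$, the sum is empty and $e=\fs-\bar f$.

\medskip\noindent\underline{\textbf{Step 2: A fixed tessellation.}}
Fix $H$ and a comparator $\phi=\mathsf a\fs+\mathsf b$, where $\mathsf a$ and $\mathsf b$ are constant on the cells and bounded by one. We apply Proposition~\ref{prop:corr} with
\[
\phi_0=\mathsf a\hs+\mathsf b,\qquad u_j=\mathsf ae_j,\qquad v=\mathsf ae,\qquad \xi=\mathsf a(\bar f-\hs).
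\]
Here $\cC$ is the set of all such $\phi_0$, $N_0=2L$, $V_j=V_{H,j}$ and $A_j=2^{-j\beta}$. Each cell meets at most $(2+c_\Delta L_H^{-1/d}2^j)^d$ cubes of level $j$, so we may take $N_j=C(L+2^{jd})$. By \eqref{eq:levels},
\[
\Theta\lesssim\sqrt\psi+\Big(\frac{\psi^2L}m\Big)^{1/6}+\sum_{J\le j<J'}\Big(\frac{2^{j(d-4\beta)}}m\Big)^{1/6}.
\]
If $d\ne4\beta$, the sum is geometric and is $O(\sqrt\psi)$ by \eqref{eq:third}. Hence $\Theta^2\lesssim\psi+L/m$. If $d=4\beta$, the sum has $O(\log n)$ terms, which gives the additional factor $\log^2n$.

It remains to bound the terms in $v$. Put $b=2^{-J'\beta}$, so that $\rms v\lesssim b$ and $b^2/(\eta+b)\le\psi$. In particular $\rms v^2\lesssim\psi$. If $\eta\ge b$, then
\[
C\Delta b\le\eta\Delta^2+C^2b^2/\eta\le\eta\Delta^2+2C^2\psi.
\]
If $\eta<b$, then $b\le2\psi$, and $\Delta\le3$ gives $\Delta b\le6\psi$. In both cases the estimator for $H$ has risk at most $(1+\eta)\Delta^2+C(\psi+L/m)$.

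\medskip\noindent\underline{\textbf{Step 3: Conclusion.}}
The estimator for $H$ does not depend on $\phi$. Take the infimum over $\phi$ and apply Lemma~\ref{lem:agg} conditionally on $\cS,\cT_1,\cT_2$. This proves \eqref{eq:up}.

For the estimator without source data, define $\psi,J,J'$ with $n=m$. Let $\cC$ consist of the elements of $V_{H,J}$ bounded by $M$, and replace both $\hs$ and $\bar f$ by $f_J$ in the decomposition. Then $\xi=0$ and $N_0/m\lesssim L/m+\psi$. The rest of the argument is unchanged. \qed

\section{Proofs of the lower bounds}

In this appendix the designs are uniform and the noise is standard Gaussian.

\begin{lem}[Random signs]\label{lem:sign}
Let $\varphi_k$ be finitely many functions with disjoint supports and $\|\varphi_k\|^2\le v_0$. Let $\omega_k$ be independent uniform signs and $W=\sum_k\omega_k\varphi_k$. Suppose that $\fs-aW$ and $\ft-\rho W$ are known functions. Then the posterior means $\bar\omega_k$ satisfy $\E\bar\omega_k^2\le(na^2+m\rho^2)v_0$, and every estimator has Bayes risk
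\[
\E\|\wh f-\ft\|^2\ge\rho^2\|W\|^2\big\{1-(na^2+m\rho^2)v_0\big\}.
\]
\end{lem}

\begin{proof}
The likelihood factorizes over $k$. Given the designs, put
\[
s=a^2\sum_{i\in\cS}\varphi_k(X_i)^2+\rho^2\sum_{i\in\cT}\varphi_k(X_i)^2.
\]
Then $\omega_k\bar\omega_k$ has the law of $\tanh(s+\sqrt sN)$, with $N$ standard Gaussian. Its mean is at most $s$, since $\tanh$ is odd and $1$-Lipschitz. Hence $\E\bar\omega_k^2=\E\omega_k\bar\omega_k\le\E s$. The risk of the posterior mean of $\ft$ is $\rho^2\sum_k\|\varphi_k\|^2(1-\E\bar\omega_k^2)$.
\end{proof}

Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ that is bounded by one and orthogonal to the affine functions. Put $\nu=\|\varphi\|^2$ and $f^0(x)=x_1/2$. When $1/h$ is an integer, let $\varphi_k(x)=\varphi(x/h-k)$ for $k\in\{0,\dots,1/h-1\}^d$. Then $\|\varphi_k\|^2\le h^d$ and $\|W\|^2=\nu$. For each $s>0$, we have $f^0+tW\in\Hol(s)$ whenever $|t|\le c(s)h^s$, with $c(s)>0$ independent of $h$.

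\subsection{Proof of Theorem \ref{thm:low}}
We treat both target classes together by letting $\alpha=0$ denote bounded targets. Put $\mu_\alpha(h)=\min\{\mu(h),h^{\alpha+\beta}\}$, so that $\mu_0=\mu$. By \eqref{eq:basic}, restricting to $h\le h_0$ changes $\sup_h\mu_\alpha(h)$ by at most a factor two. Rounding $1/h$ up to an integer costs another constant factor. Fix such an $h$ and write $\mu_*=\mu_\alpha(h)$, so that $\mu_*\ge h^{2\beta}/2$.

For a small constant $c>0$, set
\[
a=ch^\beta,\qquad b=c\mu_*h^{-\beta},\qquad\rho=a+b,\qquad
\fs=f^0+aW,\qquad\ft=f^0+\rho W.
\]
Then $\rho\le3b\le3ch^\alpha$, so both functions lie in the required classes. The identity map on every cell gives $\App(\aff)\le\nu b^2$. The three terms of $\mu(h)$ give
\[
nh^da^2\rho\le3c^2a,\qquad \eta b\le a,\qquad mh^d\rho^3\le27c^2a.
\]
By Lemma~\ref{lem:sign}, the prior mean of $\E\|\wh f-\ft\|^2-(1+\eta)\App(\aff)$ is at least
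\[
\nu\big\{\rho^2-(1+\eta)b^2-\rho^2h^d(na^2+m\rho^2)\big\}
\ge\nu\{a^2+ab-30c^2a\rho\}
=\nu a\rho(1-30c^2).
\]
For $c^2\le1/60$ this is at least $\nu ab/2=\nu c^2\mu_*/2$.

For the term $L/m$, take $H\in\cH$ with $L$ cells. Each cell has volume at most $c_\Delta^d/L$. Apply Lemma~\ref{lem:sign} to the cell indicators, with $\fs=0$, $a=0$, $\ft=\rho W$ and $\rho^2=L/(2c_\Delta^dm)$. The oracle error vanishes and the Bayes risk is at least $\rho^2/2$. The larger of the two lower bounds is at least half their sum. \qed

\subsection{Proof of Corollary \ref{cor:rate}}
The first claim combines Theorems~\ref{thm:up} and~\ref{thm:low}.

If $d<4\beta$, the first term of $\mu$ decreases in $h$ and the other two increase. The function $1/(nh^d)$ meets $h^\beta$, $h^{2\beta}/\eta$ and the third term where, respectively,
\[
h^{\beta+d}=1/n,\qquad h^{2\beta+d}=\eta/n,\qquad h^{4\beta+2d}=m/n^3.
\]
The middle crossing is omitted when $\eta=0$. The smallest of the corresponding values of $1/(nh^d)$ gives \eqref{eq:eta} and the first line of \eqref{eq:psi0}.

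If $d>4\beta$ and $\eta=0$, the term $h^\beta$ increases and the other two decrease. The crossings are at $h^{\beta+d}=1/n$ and $h^{d-\beta}=1/m$, which gives the second line. \qed

\subsection{Proof of Proposition \ref{prop:plug}}
Let $1/h=\lceil1/(\epsilon h_0)\rceil$, where $\epsilon\in(0,1)$ is a constant chosen below. Keep in $W$ only the bumps whose grid cubes lie in $U$. For large $n$, $\nu'=\|W\|^2$ is at least $\nu|U|/2$. Take $a=ch^\beta$ with $c$ small, $\fs=f^0+aW$ and $\ft=f^0+W/2$. Then
\[
\App(\aff)\le\nu'(\tfrac12-a)^2\le\nu'/4-\nu'a/2.
\]
Put $e=\hs-f^0$ and $Z=|\langle e,W\rangle|$. We have $\E\|e\|^2\le2(K+1)\delta^2$. On $U$ the estimator equals $\wh a\hs+\wh b$, and $W$ is orthogonal to $1$ and to $f^0$. Hence
\[
\|\wh f-\ft\|^2\ge\nu'/4+\|\wh f-f^0\|^2-|\wh a|Z.
\]
Let $s_0=\min_b\|(f^0-b)\one_U\|>0$. The event $\{\|e\|>s_0/2\}$ has probability $O(\delta^2)$. Outside it, $Z\le s_0/2$, and $|\wh a|\ge4$ implies
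\[
\|\wh f-f^0\|\ge|\wh a-1|s_0-|\wh a|\,\|e\|\ge|\wh a|s_0/4.
\]
Thus, outside this event, $\|\wh f-f^0\|^2-|\wh a|Z\ge-\max\{4Z,4Z^2/s_0^2\}\ge-CZ$. It follows that the prior mean of the regret is at least $\nu'a/2-C\,\E Z-C\delta^2$, with $C$ independent of $\epsilon$.

Given the source sample, the signs are independent and $e$ is fixed. Let $\bar W$ be the conditional mean of $W$. The conditional variance of $\langle e,W\rangle$ is at most $\sum_k\langle e,\varphi_k\rangle^2\le h^d\|e\|^2$, so
\[
\E[Z\mid\text{source sample}]\le\|e\|\big(\|\bar W\|+h^{d/2}\big).
\]
Lemma~\ref{lem:sign}, applied without target data, gives $\E\|\bar W\|^2\le na^2h^d$. Since $\delta\sqrt{nh^d}\le\epsilon^{d/2}$, we get $\E Z\le C\epsilon^{d/2}(a+n^{-1/2})$. For fixed $\epsilon$ we have $a\asymp\delta$, while $n^{-1/2}$ and $\delta^2$ are $o(\delta)$. Choosing $\epsilon$ small and then $n$ large leaves a regret of at least $\nu'a/4$. \qed

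\section{Proof of Theorem \ref{thm:nonlin}: nonlinear transfer functions}

\subsection{Proof of part (i)}
Put $R=\psi_0+m^{-2\gamma/(2\gamma+1)}$ and $D=d/\beta\ge1$. Note that $n=\delta^{-(2+D)}$.

The lower bound $\psi_0$ follows from Theorem~\ref{thm:low}, since $\aff\subset\cG_\gamma$. For the other term, take $\fs(x)=x_1$ and apply Lemma~\ref{lem:sign} with $a=0$ to smooth bumps in the variable $x_1$ of width $w\asymp m^{-1/(2\gamma+1)}$. With $\ft=\rho W$ and $\rho=cw^\gamma$, the oracle error vanishes and the Bayes risk is at least of order $w^{2\gamma}$.

For the upper bound, Lemma~\ref{lem:agg} reduces the problem to a fixed $H$. We decompose $g\circ\fs$ for one $g\in\cG_\gamma$, using sets $\cC,V_j$ and numbers $A_j$ that do not depend on $g$. Doing this on every cell multiplies the dimensions by at most the constant $L$. By Proposition~\ref{prop:corr}, it suffices to achieve
\begin{equation}\label{eq:goal}
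N_0/m+\rms\xi^2+\Theta^2+\rms v\lesssim R.
\end{equation}

\noindent\underline{\textbf{Step 1: Linearization at a pilot estimator.}}
Split the source sample into two halves. From one half compute $\hs$ at the level $J$ of \eqref{eq:J}, with $\eta=0$. From the other compute the estimator $\wh f^\circ$ of Lemma~\ref{lem:source} at level $J_0=\lfloor\log_2(1/h_0)\rfloor$. We have $J_0\le J$. Since $\beta\le1$, both estimators are piecewise constant and bounded by two. Moreover,
\[
\sup_x\E|\wh f^\circ(x)-\fs(x)|^4\lesssim\delta^4,\qquad \rms{\hs-\wh f^\circ}^2\lesssim\psi_0.
\]
Define
\[
\Lambda g=g(\wh f^\circ)+g'(\wh f^\circ)(\hs-\wh f^\circ),\qquad
G(y,y_0)=g(y)-g(y_0)-g'(y_0)(y-y_0).
\]
Then
\begin{equation}\label{eq:lin}
g(\fs)=\Lambda g+g'(\wh f^\circ)(\fs-\hs)+Q,\qquad Q=G(\fs,\wh f^\circ).
\end{equation}
The factor $g'(\wh f^\circ)$ is bounded, independent of $\hs$, and constant on the cubes of level $J$. Multiply \eqref{eq:dec} by it. We obtain a centered term $\xi$, terms in $\cP_j$ for $J\le j<J'$, and a remainder of size $O(\psi_0)$. As in Appendix~\ref{app:up}, they contribute $O(\psi_0)$ to \eqref{eq:goal}.

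\medskip\noindent\underline{\textbf{Step 2: The term $\Lambda g$.}}
Let $\pi_k$ be the piecewise Taylor polynomial of $g$, of degree $\lceil\gamma\rceil-1$, on the dyadic intervals of length $2^{-k}$. With derivatives taken piecewise,
\[
\|g-\pi_k\|_\infty\lesssim2^{-k\gamma},\qquad\|g'-\pi_k'\|_\infty\lesssim2^{-k(\gamma-1)}.
\]
Choose $k_0$ with $2^{k_0}\asymp m^{1/(2\gamma+1)}$. Let $\cC$ be the image under the linear map $\Lambda$ of the piecewise polynomials $\pi$ of level $k_0$ with $\|\pi\|_\infty+\|\pi'\|_\infty\le C$. Take $\phi_0=\Lambda\pi_{k_0}$. Then $N_0/m\lesssim2^{k_0}/m\lesssim R$.

For $k>k_0$, the increment $\Lambda(\pi_k-\pi_{k-1})$ lies in a space of dimension $N_k\lesssim2^k$ that is determined by the source sample. It satisfies
\[
\rms{\Lambda(\pi_k-\pi_{k-1})}\lesssim2^{-k\gamma}+2^{-k(\gamma-1)}\sqrt{\psi_0}
\lesssim A_k:=\sqrt R\,2^{-(k-k_0)(\gamma-1)}.
\]
Hence
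\[
A_k^4N_k/m\lesssim R^3\,2^{-(k-k_0)(4\gamma-5)}.
\]
Because $\gamma>5/4$, these increments contribute $O(\sqrt R)$ to $\Theta$. We stop at a level $k$ with $2^{-k(\gamma-1)}\le R$ and add the remainder to $v$.

\medskip\noindent\underline{\textbf{Step 3: The term $Q$.}}
Put $\bar\gamma=\min\{\gamma,2\}$, $Q_{J_0-1}=0$, and $Q_j=G(f_j,\wh f^\circ)\in\cP_j$ for $j\ge J_0$. We have $|G(y,y_0)|\lesssim|y-y_0|^{\bar\gamma}$ and $|\partial_yG(y,y_0)|\lesssim|y-y_0|^{\bar\gamma-1}$. The moment bound for $\wh f^\circ$ gives
\begin{equation}\label{eq:Q}
\rms{Q-Q_{j-1}}+\rms{Q_j-Q_{j-1}}\lesssim A_j':=\delta^{\bar\gamma-1}2^{-j\beta}\qquad(j\ge J_0).
\end{equation}
In particular $\rms Q\lesssim\delta^{\bar\gamma}$ and $\sum_jA_j'\lesssim\delta\le\sqrt R$. Write
\[
\psi'=n^{-1/(1+D)}=\delta^{(2+D)/(1+D)}.
\]
By \eqref{eq:psi0}, the following three cases are exhaustive.

\smallskip\noindent\textit{Case (a): either $\gamma\ge2$, or $D>3$ and $\psi_0=\psi'$.}
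Then $\delta^{\bar\gamma}\le\psi_0$, because $\delta^2\le\psi_0$ always, and $(2+D)/(1+D)<5/4$ for $D>3$. We add $Q$ to $v$.

\smallskip\noindent\textit{Case (b): $D>4$ and $\psi_0=m^{-1/(D-1)}$.}
Use the increments $Q_j-Q_{j-1}$ for those $j\ge J_0$ with $2^{-j\beta}>\psi_0$. For these indices,
\[
(A_j')^42^{jd}/m\le2^{j\beta(D-4)}/m\le\psi_0^{4-D}/m=\psi_0^3.
\]
The middle expression grows geometrically, so the contribution to $\Theta$ is $O(\sqrt R)$. By \eqref{eq:Q} the remainder has size $O(\psi_0)$, and we add it to $v$.

\smallskip\noindent\textit{Case (c): $D<4$, and (a) does not hold.}
Here $\bar\gamma=\gamma$. Use the increments until the remainder has size $O(R)$. The numbers $(A_j')^42^{jd}$ decrease geometrically, so the contribution to $\Theta$ is $O(\sqrt R+\sqrt\theta)$, where
\[
\theta=(\delta^{4\gamma-D}/m)^{1/3}.
\]
We show that $\theta\le R$. Write $m=\delta^{-\tau}$. The inequality $\theta\le m^{-2\gamma/(2\gamma+1)}$ is equivalent to
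\[
\tau\le(2\gamma+1)\frac{4\gamma-D}{4\gamma-1}.
\]
Since $1\le D<4$, the right side increases with $\gamma$. It equals $\frac78(5-D)$ at $\gamma=5/4$. We may therefore assume that $\tau>\frac78(5-D)$.

We have $\theta\le\delta^{(5-D+\tau)/3}$ and $\psi_0=\min\{\psi',\psi''\}$, where $\psi''=\delta^{(4-D)/2+\tau D/(4+2D)}$. First,
\[
\frac{5-D+\tau}3-\frac{4-D}2-\frac{\tau D}{4+2D}=\frac{\tau(4-D)+D^2-4}{6(2+D)}\ge0.
\]
The last inequality is clear for $D\ge2$, and for $D<2$ it follows from $\tau>2$. Thus $\theta\le\psi''$. If $D>3$, this suffices, because (a) does not hold and so $\psi_0=\psi''$. If $D\le3$, we also have
\[
\frac{5-D+\tau}3-\frac{2+D}{1+D}\ge\frac58(5-D)-\frac{2+D}{1+D}=\frac{(3-D)(3+5D)}{8(1+D)}\ge0,
\]
so that $\theta\le\psi'$. Hence $\theta\le\psi_0$.

\smallskip
Adding the contributions of the three terms of \eqref{eq:lin} proves \eqref{eq:goal}. \qed

\subsection{Proof of part (ii)}
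Take uniform designs and standard Gaussian noise. Here $\delta=n^{-1/5}$ and $m\le\delta^{-(3-\gamma)}$. We may assume that $\epsilon\le1/2$. Fix an even integer $K\ge1/\epsilon$. Constants below may depend on $\epsilon$ and $K$.

\medskip\noindent\underline{\textbf{Step 1: The prior.}}
Let $1/h=\lceil h_0^{-(1+\epsilon)}\rceil$ and $w=ch^\beta$ with $c$ small. Then $w\asymp\delta^{1+\epsilon}$ and $h^d\asymp w^3$. Choose $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]^d$. Let $\chi_k(x)=\chi(x/h-k)$, and let $B_k=h(k+[1/4,3/4]^d)$ be the central part of the $k$th grid cube. Let $S_k$ be independent $\mathrm{Binomial}(K,1/2)$ variables and put $\zeta_k=(-1)^{S_k}$. Define
\[
\fs=\pi w\sum_kS_k\chi_k,\qquad g(y)=w^\gamma\cos(y/w),\qquad
\ft=\begin{cases}\zeta_k&\text{on }B_k,\\ g\circ\fs&\text{elsewhere.}\end{cases}
\]
Then $\fs\in\Hol(\beta)$, $g\in\cG_\gamma$ and $|\ft|\le1$. On $B_k$ we have $g\circ\fs=w^\gamma\zeta_k$, so
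\[
\App(\cG_\gamma)\le2^{-d}(1-w^\gamma)^2\le2^{-d}(1-w^\gamma).
\]
Let $\bar\zeta_k$ be the posterior mean of $\zeta_k$. Its law does not depend on $k$, and the Bayes risk is at least $2^{-d}(1-\E\bar\zeta_k^2)$. Therefore
\begin{equation}\label{eq:par}
\Reg_0(\cG_\gamma)\ge2^{-d}\big(w^\gamma-\E|\bar\zeta_k|\big).
\end{equation}

\noindent\underline{\textbf{Step 2: The parity is hidden.}}
The posterior of $S_k$ depends only on the observations in the $k$th grid cube. This cube contains a target point with probability at most
\[
mh^d\lesssim\delta^{-(3-\gamma)}w^3\asymp\delta^{\epsilon(3-\gamma)}w^\gamma=o(w^\gamma).
\]
Otherwise, given the designs, a sufficient statistic for $S_k$ has the law of $tS_k+N$. Here $N$ is standard Gaussian and $t^2=\pi^2w^2\sum_{i\in\cS}\chi_k(X_i)^2$. Let $p$ be the standard Gaussian density. The conditional mean of $|\bar\zeta_k|$ is then
\[
2^{-K}\int\Big|\sum_{s=0}^K(-1)^s\binom Ksp(z-ts)\Big|\,dz\le2^{-K}t^K\|p^{(K)}\|_{L^1},
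\]
since a $K$th difference is a $K$-fold integral of the $K$th derivative. The number of source points in the cube is binomial with mean $nh^d\gtrsim1$. Hence
\[
\E t^K\lesssim(nh^dw^2)^{K/2}\asymp\delta^{5\epsilon K/2}\le\delta^{5/2}=o(w^\gamma),
\]
where we used $\gamma(1+\epsilon)<2$.

\medskip\noindent\underline{\textbf{Step 3: Conclusion.}}
By \eqref{eq:par}, $\Reg_0(\cG_\gamma)\gtrsim w^\gamma\asymp n^{-\gamma(1+\epsilon)/5}$, which exceeds $n^{-\gamma/5-\epsilon}$ for large $n$. On the other hand,
\[
\psi_0\le n^{-1/4},\qquad m^{-\frac{2\gamma}{2\gamma+1}}\asymp n^{-\frac\gamma5\cdot\frac{6-2\gamma}{2\gamma+1}}.
\]
Both $\frac14$ and $\frac\gamma5\cdot\frac{6-2\gamma}{2\gamma+1}$ are strictly larger than $\gamma/5$ when $\gamma<5/4$. \qed

\end{document}
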